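# Derivative-Free Optimization over Arbitrary Policy Classes: Two Evaluations Are Exponentially Better Than One

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many rollouts are needed to find the best policy in a prescribed class when a rollout reveals only its total cost. For linear quadratic systems with non-degenerate noise, the answer depends on whether two policies can be run on the same random seed. If they can, polynomially many rollouts locate a globally $\epsilon$-optimal policy in every class of linear policies with bounded costs, however non-convex or disconnected. The bound scales as $\epsilon^{-4}$, and this exponent is optimal. If they cannot, the number of rollouts is exponential in the state dimension, already for single-input static output feedback. This also gives an exponential separation between one-point model-free control and model-based control. The upper bound follows from a general theorem that uses the correlation of paired costs, and it extends to partially observed Markov decision processes.

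## 1 Introduction

Random search and evolution strategies treat a control problem as a black box. They run a policy, record its total cost, and discard the trajectory. Their appeal is that they apply to any class of policies. Their theory is largely built on one class, that of all state-feedback gains in the linear quadratic regulator (LQR), where the cost has no spurious stationary points [8]. For this class, Malik et al. [16] showed that random search reaches accuracy $\epsilon$ after $\widetilde O(\epsilon^{-2})$ rollouts. They also showed that $\widetilde O(\epsilon^{-1})$ suffice under *two-point* feedback, in which two policies are run on the same random seed.

Malik et al. proposed this cost-only oracle as a way to separate model-free from model-based control. They closed by asking for lower bounds that exhibit such a separation, for guarantees beyond LQR, and for the dependence of the sample complexity on the policy class. The last question matters even for linear quadratic systems. Once sensors are missing, or the controller is decentralized, or its gains are quantized, the benign landscape is lost. This leads us to ask: *Can polynomially many scalar costs identify the best policy in an arbitrary class?* We show that they can under two-point feedback, and that they cannot under one-point feedback.

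**Related work.** For unstructured LQR, the two-point rate has since been improved to $O(\log(1/\epsilon))$ [17]. A rate of $\widetilde O(1/\epsilon)$ is possible without pairing if states are observed [18].

For structured classes, the stabilizing set can have exponentially many components [9], and design is NP-hard even with a known model [2]. Gradient methods are in general only guaranteed to reach stationary points [7, 15]. Global guarantees use special structure, such as quadratic invariance [10] or a controller with enough memory [6]. Lowering the discount factor in order to find a stabilizing gain is analyzed in [20]; see [25] for output feedback.

In convex optimization, pairing reduces variance and improves the complexity by polynomial factors [1, 5, 22]. Ng and Jordan [19] showed that few random seeds suffice to evaluate a whole policy class, but every candidate policy must still be simulated on them. Tu and Recht [24] proved polynomial gaps between model-based control and particular model-free algorithms for LQR. Sun et al. [23] proved an exponential gap for factored Markov decision processes, under a different definition of model-free.

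Our upper bound draws on the performance difference lemma [12], on "knows what it knows" learning [14], and on the volume arguments used for linear bandits and Bellman rank [3, 11]. Our interpolation formula is a relative of minimal rational interpolation in model reduction [21], which also works from a Gram matrix of solutions. Our lower bounds adapt moment matching along a hidden direction [4] and the combination lock [13].

**Our contributions.** Our results can be summarized as follows.

**Main Theorem (informal).** *For every class of linear policies with bounded costs, a globally $\epsilon$-optimal policy can be found from $\mathrm{poly}\cdot\widetilde O(\epsilon^{-4})$ two-point queries, where the prefactor is polynomial in the dimension and conditioning. The exponent 4 cannot be lowered. With one-point queries, $2^{\Omega(m)}$ rollouts can be necessary on a system with $m$ states.*

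If the learner may lower the discount factor, the class may contain unstable policies, and no stabilizing policy need be known. To our knowledge, these are the first polynomial global guarantees for cost-only search over general policy classes.

The reason that pairing helps is not variance reduction. On our hard instances, even exponentially accurate values and gradients of the expected cost are of no use. What helps is the *product* of two paired costs, whose mean is the inner product of two value functions. These inner products allow us to predict the costs of policies that have never been run.

## 2 Background and problem set-up

### 2.1 Optimization background

Let $f(x)=\mathbb E_{\xi\sim\mathcal D}[F(x,\xi)]$, where $x$ ranges over an arbitrary set $\mathcal X$. A one-point query at $x$ draws a fresh seed $\xi$ and returns $F(x,\xi)$. A two-point query at $(x,x')$ draws one fresh seed and returns $F(x,\xi)$ and $F(x',\xi)$. Seeds are never revealed or reused.

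Our upper bound tolerates further noise. The returned values $Y,Y'$ need only be conditionally independent given $\xi$, with conditional means $F(x,\xi)$ and $F(x',\xi)$. Write $F_x=F(x,\cdot)\in L^2(\mathcal D)$ and $\bar F_x=(1,F_x)\in\mathbb R\oplus L^2(\mathcal D)$. Then
$$\mathbb E[YY']=\langle F_x,F_{x'}\rangle. \tag{1}$$

Two properties take the place of smoothness and gradient dominance.

**Definition 1 (Difference property).** Let $\varphi:\mathcal X\to\mathbb R^q$ satisfy $\|\varphi(x)\|\le1$, and let $\Gamma\ge1$. The function $F$ has the $(\varphi,\Gamma)$ difference property if for every $x$ there is a vector $w_x\in\mathbb R^q\otimes(\mathbb R\oplus L^2(\mathcal D))$ with $\|w_x\|\le\Gamma$ and
$$f(x)-f(x')=\big\langle w_x,\ (\varphi(x)-\varphi(x'))\otimes\bar F_{x'}\big\rangle\qquad\text{for all }x'\in\mathcal X.$$

The learner knows $\varphi$ and $\Gamma$, but not the vectors $w_x$.

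**Definition 2 (Approximate rank).** The rank of $F$ at scale $\nu$ is the least dimension of a subspace of $L^2(\mathcal D)$ that lies within distance $\nu$ of every $F_x$.

### 2.2 Optimal control background

States $s_t\in\mathbb R^m$ and actions $a_t\in\mathbb R^k$ obey $s_{t+1}=As_t+Ba_t+z_t$. A rollout of the policy $a_t=-Ks_t$ returns the number
$$\sum_{t\ge0}\gamma^t\big(s_t^\top Qs_t+a_t^\top Ra_t\big),$$
where $Q,R\succ0$. The matrices $A,B,Q,R$ are unknown. Let $\mathcal D_0$ be a law with mean zero and identity covariance. We use both models of [16].

- **Random initialization:** $z_t=0$, the seed is $s_0\sim\mathcal D_0$, and $\gamma\le1$.
- **Noisy dynamics:** $s_0=0$, the seed is an i.i.d. sequence $z_t\sim\mathcal D_0$, and $\gamma<1$.

Put $L=A-BK$ and $P_K=\sum_t\gamma^t(L^t)^\top(Q+K^\top RK)L^t$. In the first model a rollout returns $s_0^\top P_Ks_0$, so the population cost is $\mathcal C(K)=\operatorname{tr}P_K$. In the second, $\mathcal C(K)=\frac{\gamma}{1-\gamma}\operatorname{tr}P_K$.

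A *policy class* is any known compact set $\mathcal K\subset\mathbb R^{k\times m}$. Only its members may be run. An instance has *size* $\Lambda\ge2$ if two conditions hold. First, $\Lambda$ bounds each of the following:

- the dimensions $m,k$ and the norms of $A,B,Q,R,Q^{-1},R^{-1}$;
- the norm $\|K\|_F$ for $K\in\mathcal K$, and $(\mathbb E\|v\|^8)^{1/8}$ for $v\sim\mathcal D_0$;
- the number $1/\gamma$, and under noisy dynamics also $1/(1-\gamma)$.

Second, the noise is non-degenerate, in the sense that
$$\mathbb E(v^\top Pv)^2\ge\|P\|_F^2/\Lambda^2\qquad\text{for all symmetric }P. \tag{2}$$
Every rotation-invariant $\mathcal D_0$ satisfies (2), since the left side is then $\frac{\mathbb E\|v\|^4}{m(m+2)}\big((\operatorname{tr}P)^2+2\|P\|_F^2\big)$.

The learner knows $\Lambda$. We call the class *safe* if $\mathcal C(K)\le\Lambda$ for all $K\in\mathcal K$. We write $\mathrm{poly}(\cdot)$ for a universal polynomial and $c,C$ for positive universal constants, which may differ between occurrences.

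#### 2.2.1 Some properties of the cost function

It is convenient to treat the discount factor as part of the query. A *point* is a pair $x=(K,\gamma')$ with $K\in\mathcal K$. We allow $\gamma'\in[0,\gamma]$ under random initialization, and fix $\gamma'=\gamma$ under noisy dynamics. The next two lemmas are proved in Appendix A.

**Lemma 1 (Continuity).** For $\epsilon\in(0,1]$ there is $\zeta=\epsilon/\mathrm{poly}(\Lambda)$ such that $\mathcal C(x)\le2\Lambda$ and $\|x'-x\|\le\zeta$ imply $\mathcal C(x')\le\mathcal C(x)+\epsilon/3$.

**Lemma 2 (Difference property and rank).** Let $\mathcal X$ be the set of points of cost at most $3\Lambda$. After dividing all costs by a known factor $\mathrm{poly}(\Lambda)$, the sample cost on $\mathcal X$:

- has fourth moment at most one;
- has the difference property with a known $\varphi$ and with $q,\Gamma\le\mathrm{poly}(\Lambda)$;
- has rank at most $\mathrm{poly}(\Lambda)\log(2/\nu)$ at every scale $\nu\le1$.

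## 3 Main results

### 3.1 A two-point interpolation algorithm

Our algorithm sits between an optimizer and the system. The optimizer *requests* values of $f$, and the algorithm answers all but a few requests without making any query.

Suppose that we have queried points $x_1,\dots,x_n$, which we call anchors. For weights with $\sum_i\lambda_i=1$, Definition 1 and the Cauchy–Schwarz inequality give
$$\Big|f(x)-\sum_i\lambda_if(x_i)\Big|\le\Gamma\,\Big\|\sum_i\lambda_i(\varphi(x)-\varphi(x_i))\otimes\bar F_{x_i}\Big\|=\Gamma\sqrt{\lambda^\top H(x)\lambda}, \tag{3}$$
where
$$H(x)_{ij}=\big\langle\varphi(x)-\varphi(x_i),\ \varphi(x)-\varphi(x_j)\big\rangle\,\big(1+\langle F_{x_i},F_{x_j}\rangle\big).$$
The only unknowns in $H(x)$ are inner products between anchors, and (1) lets us estimate them. We can therefore certify a prediction at $x$ without running $x$.

**Algorithm 1 (Two-point interpolation).** Given $\varphi,\Gamma$, a rank bound $r$, and $\epsilon,\delta\in(0,1]$, set
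$$\eta=\Big(\frac{\epsilon}{8\Gamma}\Big)^2,\qquad \bar n=\big\lceil4(q+1)(r+1)\log_2(4/\eta)\big\rceil.$$
Start with no anchors. On a request $x$, with current anchors $x_1,\dots,x_n$:

1. Form $\widehat H(x)$ from the estimated inner products. Minimize $\lambda^\top(\widehat H(x)+2\eta I)\lambda$ subject to $\sum_i\lambda_i=1$.
2. If $n\ge1$ and the minimum is at most $4\eta$, answer $\sum_i\lambda_i\hat f_i$, where $\hat f_i$ is the stored estimate of $f(x_i)$.
3. Otherwise set $x_{n+1}=x$. From fresh two-point queries, estimate $f(x)$ and $\langle F_x,F_{x_i}\rangle$ for $i\le n+1$. Use medians of means, each with accuracy $\eta/(4\bar n)$ and failure probability $\delta/(2\bar n^2)$. Answer $\hat f_{n+1}$.

### 3.2 Guarantees

**Theorem 1.** *Suppose that $F$ has the $(\varphi,\Gamma)$ difference property, that its rank at scale $\epsilon/(24\Gamma)$ is at most $r$, and that all returned values satisfy $\mathbb EY^4\le1$. Consider any adaptively chosen sequence of requests in $\mathcal X$, finite or infinite. With probability at least $1-\delta$, Algorithm 1 answers every request to within $\epsilon$, creates fewer than $\bar n$ anchors, and makes at most*
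$$C\,\bar n^4\,\Gamma^4\,\epsilon^{-4}\log(\bar n/\delta)$$
*two-point queries in total.*

The bound does not depend on the number of requests, and steps 1 and 2 take $O(\bar n^3)$ arithmetic operations. Thus any optimizer that works with $\epsilon$-accurate values, including exhaustive search, acquires polynomial sample complexity at a polynomial overhead per request.

### 3.3 Consequences for policy optimization

Below, $\widetilde O$ hides powers of $\log(2/(\epsilon\delta))$.

**Corollary 1 (Linear quadratic systems).** *Consider an instance of size $\Lambda$ in either noise model. In each case below, $\mathrm{poly}(\Lambda)\cdot\widetilde O(\epsilon^{-4})$ two-point queries suffice to find, with probability at least $1-\delta$, a policy $\widehat K\in\mathcal K$ with*
$$\mathcal C(\widehat K)\le\min_{K\in\mathcal K'}\mathcal C(K)+\epsilon.$$

*(a) The class is safe, and $\mathcal K'=\mathcal K$.*

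*(b) A policy $K_0\in\mathcal K$ with $\mathcal C(K_0)\le\Lambda$ is given, and $\mathcal K'$ is its connected component in $\{K\in\mathcal K:\mathcal C(K)\le\Lambda\}$.*

*(c) The model is random initialization, each rollout may use any discount factor in $[0,\gamma]$, some policy in $\mathcal K$ has cost at most $\Lambda$, and $\mathcal K'=\mathcal K$.*

The corollary covers static output feedback, arbitrary sparsity patterns, and shared, low-rank or quantized gains. In case (b), the method gets past every local minimum in the component, and on the success event it never runs a policy of cost above $3\Lambda$. Remarks 1 and 2 in Section 4.3 show why the restriction to a component and condition (2) are needed.

The corollary bounds rollouts, not running time. Our search makes exponentially many requests, as one should expect from the hardness results of [2].

Theorem 1 is not specific to linear systems.

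**Corollary 2 (Partially observed decision processes).** *Consider a finite, discounted, partially observed Markov decision process with costs in $[0,1]$. Suppose that $\Lambda$ bounds $1/(1-\gamma)$ and the numbers of states, observations and actions, and that every state has initial probability at least $1/\Lambda$. Let a query return only the total costs of two policies run independently from the same hidden initial state. Then for every class of stationary memoryless stochastic policies, $\mathrm{poly}(\Lambda)\cdot\widetilde O(\epsilon^{-4})$ queries find an $\epsilon$-optimal member with probability at least $1-\delta$.*

No observability condition is imposed, and the parametrization of the class is arbitrary.

### 3.4 Lower bounds

With one-point feedback, Corollary 1 fails for the simplest structured class. Let $\mathcal K_{\rm out}$ consist of the single-input gains of norm at most one that use only the first $p+1$ state coordinates. This class is convex.

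**Theorem 2 (Output feedback).** *Let $p\ge2$ and $d\ge4$ be even, and put $m=p+2d+3$. Consider random initialization with $\gamma=1$, and let $\mathcal D_0$ be Gaussian or uniform on a ball. There is a family of instances of size $\mathrm{poly}(m)$, differing only in $B$, on which $\mathcal K_{\rm out}$ is safe and the following holds. Suppose that a method makes $T\ge1$ queries and, on each instance, returns a $1$-optimal policy with probability at least $3/4$.*

*(a) If the queries are one-point queries, then*
$$T\ge\frac1{\mathrm{poly}(m)}\binom{(p+d)/2}{d/2}.$$

*(b) If each query returns $\mathcal C(K)$ and its gradient along the class, with adversarial errors of size at most $\nu\le1$, then the same bound holds with an extra factor $\nu^2$.*

Taking $d=p$ gives $T\ge2^{m/3}/\mathrm{poly}(m)$. Taking $d=p^2$ gives $T\ge\Lambda^{\Omega(p)}$. Since running every policy in a net takes $\Lambda^{O(p)}$ queries, grid search is optimal there up to the constant in the exponent. On the same instances, a single observed transition of the measured coordinates identifies the whole system.

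Our last result shows that the exponential gap persists under richer one-point oracles, and that the dependence on $\epsilon$ in Corollary 1 is sharp.

**Theorem 3 (Other oracles, and sharpness in $\epsilon$).** *Let $D\ge2$, $\epsilon\le1/8$ and $\gamma=1-1/D$, and let $\mathcal D_0$ be Gaussian. There are a class of $2^D$ policies and a family of instances of size $\mathrm{poly}(D)$ on which it is safe, such that finding an $\epsilon$-optimal policy with probability $3/4$ requires:*

*(a) at least $c\,2^D$ one-point queries in either noise model, even if each rollout reveals all of its stage costs, and hence its cost at every discount factor;*

*(b) at least $c\min\{2^D,\ D^{-4}\epsilon^{-4}\}$ two-point queries under random initialization.*

With $D=\lceil4\log_2(1/\epsilon)\rceil$, part (b) excludes every bound of the form $\mathrm{poly}(\Lambda)\,\epsilon^{-4+c}$. Table 1 collects the results.

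| Policy class | One-point | Two-point |
|---|---|---|
| All gains (upper bounds of [16, 17]) | $\widetilde O(\epsilon^{-2})$ | $O(\log(1/\epsilon))$ |
| Arbitrary safe class (this paper) | $2^{\Omega(m)}$ | $\widetilde\Theta(\epsilon^{-4})$ |

**Table 1.** Worst-case number of queries under random initialization, up to polynomial factors in the size.

## 4 Proofs of main results

### 4.1 Proof of Theorem 1

Both $Y$ and $YY'$ have variance at most one, so each estimate in step 3 uses $C\bar n^2\eta^{-2}\log(\bar n/\delta)$ queries. The first $\bar n$ anchors need at most $2\bar n^2$ estimates, each made from fresh data. With probability at least $1-\delta$ all of them are accurate, and we work on this event.

While $n\le\bar n$, the entries of $\widehat H(x)-H(x)$ are at most $\eta/\bar n$ in absolute value, for every $x$. Hence
$$H(x)+\eta I\preceq\widehat H(x)+2\eta I\preceq H(x)+3\eta I. \tag{4}$$

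**Accuracy.** If step 2 answers, then (4) gives $\lambda^\top H(x)\lambda\le4\eta$ and $\|\lambda\|\le2$. By (3), the error is at most
$$2\Gamma\sqrt\eta+2\sqrt{\bar n}\cdot\frac{\eta}{4\bar n}\le\epsilon.$$
Answers from step 3 are accurate by construction.

**Each new anchor doubles a determinant.** Define
$$\Phi_x=(1,\varphi(x))\otimes\bar F_x,\qquad U_n=\eta I+\sum_{i\le n}\Phi_{x_i}\Phi_{x_i}^\top.$$
Note that $1\le\|\Phi_x\|^2\le4$. We claim that step 2 answers whenever $\langle\Phi_x,U_n^{-1}\Phi_x\rangle\le1$. This inequality forces $n\ge1$.

Put $\lambda_i=\langle\Phi_{x_i},U_n^{-1}\Phi_x\rangle$ and $e=\eta U_n^{-1}\Phi_x$. Then
$$\Phi_x=\sum_i\lambda_i\Phi_{x_i}+e,\qquad \|e\|^2+\eta\|\lambda\|^2=\eta\langle\Phi_x,U_n^{-1}\Phi_x\rangle\le\eta. \tag{5}$$
Every $\Phi_{x'}$ has first coordinate one. Since $\eta\le1/64$, it follows that $\sum_i\lambda_i\ge1-\sqrt\eta\ge7/8$.

Now apply the map $(u_0,u)\mapsto u_0\varphi(x)-u$ to the first tensor factor in (5). This map has norm at most $\sqrt2$. It sends $\Phi_x$ to zero and $\Phi_{x_i}$ to $(\varphi(x)-\varphi(x_i))\otimes\bar F_{x_i}$. Therefore $\lambda^\top H(x)\lambda\le2\|e\|^2$, and (4) gives
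$$\lambda^\top(\widehat H(x)+2\eta I)\lambda\le2\|e\|^2+3\eta\|\lambda\|^2\le3\eta.$$
After $\lambda$ is rescaled to sum to one, this value is at most $3\eta(8/7)^2<4\eta$. This proves the claim.

By the matrix determinant lemma, each new anchor at least doubles $\det(U_n/\eta)$. This determinant equals $\det(I+\mathsf G/\eta)$, where $\mathsf G$ is the Gram matrix of $\Phi_{x_1},\dots,\Phi_{x_n}$.

**The determinant grows slowly.** Let $\mathcal V$ be the subspace of Definition 2, and put $d_0=(q+1)(r+1)$. Projecting onto $\mathbb R^{q+1}\otimes(\mathbb R\oplus\mathcal V)$ and its complement splits $\mathsf G$ into positive semidefinite parts $\mathsf G_1+\mathsf G_2$. The first has rank at most $d_0$ and trace at most $4n$. The second has trace at most $2n(\epsilon/(24\Gamma))^2=2n\eta/9$. Thus
$$2^n\le\det(I+\mathsf G_1/\eta)\,e^{\operatorname{tr}\mathsf G_2/\eta}\le\Big(1+\frac{4n}{\eta d_0}\Big)^{d_0}2^{n/2}.$$

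With $u=n/d_0$, this reads $2^{u/2}\le1+4u/\eta$. If $u\ge4\log_2(4/\eta)\ge32$, then $2^{u/4}\ge4/\eta$ and $2^{u/4}\ge u+1$, which is a contradiction. So $n$ never reaches $\bar n$, and the query bound follows. ∎

### 4.2 Proofs of Corollaries 1 and 2

For Corollary 1, Lemma 2 and Theorem 1 let us answer all requests to within $\epsilon/3$ on the stated budget, as long as the requested points have cost at most $3\Lambda$. Take $\zeta$ from Lemma 1. Let $\mathcal N\subset\mathcal K$ be a finite set whose open balls of radius $\zeta/2$ cover $\mathcal K$.

Call a requested point *accepted* if its answer is at most $\Lambda+1$. Such a point has cost at most $2\Lambda$. By Lemma 1, any point within $\zeta$ of it may then be requested.

In case (a), request every member of $\mathcal N$.

In case (b), include $K_0$ in $\mathcal N$ and request it. Whenever a point is accepted, request all unvisited members of $\mathcal N$ within $\zeta$ of it. Consider the members of $\mathcal N$ whose balls meet $\mathcal K'$. Each has cost at most $\Lambda+\epsilon/3$, so it is accepted if requested. Their balls cover the connected set $\mathcal K'$ and so have a connected intersection graph. Hence all of them are requested.

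In case (c), first replace $\Lambda$ by $2\Lambda^3$, which bounds every cost at discount zero. For each $K\in\mathcal N$, raise the discount from $0$ to $\gamma$ in steps of at most $\zeta$, and stop if a point is not accepted. Costs increase with the discount, so every $K\in\mathcal N$ with $\mathcal C(K)\le\Lambda+\epsilon/3$ reaches $\gamma$.

In all three cases, some policy requested at discount $\gamma$ lies within $\zeta$ of a minimizer over $\mathcal K'$, and so costs at most $\epsilon/3$ more. The policy with the smallest answer at that discount is therefore $\epsilon$-optimal. ∎

For Corollary 2, the seed is the initial state and $F_\pi$ is the value function $V_\pi$, so the rank is at most $\Lambda$. Let $d_\pi$ be the discounted occupancy measure, which has mass $1/(1-\gamma)$. Subtracting the Bellman equations for $\pi$ and $\pi'$ gives
$$f(\pi)-f(\pi')=\sum_{o,a}\big(\pi(a|o)-\pi'(a|o)\big)\sum_sd_\pi(s)\,\mathbb P(o|s)\Big[c(s,a)+\gamma\sum_{s'}\mathbb P(s'|s,a)V_{\pi'}(s')\Big],$$
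where $c(s,a)$ is the stage cost. Every function $V$ satisfies $|V(s')|\le\sqrt\Lambda\,\|V\|_{L^2}$. So after rescaling, the display is the difference property with $\varphi(\pi)\propto(\pi(a|o))_{o,a}$ and $\Gamma\le\mathrm{poly}(\Lambda)$. It also shows that $f$ is $\mathrm{poly}(\Lambda)$-Lipschitz. Request a fine net of the class and return the policy with the smallest answer. ∎

### 4.3 Proof of Theorem 2

We hide a unit vector $\theta$ in $B$. Theorem 1 shows that the matrix $P_K$ must depend noticeably on $\theta$. We arrange that, up to a tiny error, it does so only through a rotation, which a single rollout cannot detect. We need two lemmas, proved in Appendix B.

**Lemma 3.** Put $N=2d+1$, $c_1=4d^2$ and $c_2=140d^5$. There is a symmetric matrix $W\succeq I$, indexed by $0,\dots,N$ and with last column $e_N$, such that the polynomials $\chi(\tau)=\sum_{i,j}W_{ij}\tau^{i+j}$ and $\psi(\tau)=\sum_{i,j}W_{ij}\tau^{|i-j|}$ satisfy
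$$2+\chi(\tau)\equiv c_1(1-\tau^2)\pmod{\tau^d},\qquad 2+\psi(\tau)=c_2\big(1-\tau^2+\tau^d/d^2\big).$$

**Lemma 4.** Let $s\in\mathbb R^m$ have a density that is a non-increasing function of $\|s\|$. If $P,P'\succ0$ and $(1-\sigma)P\preceq P'\preceq(1+\sigma)P$, then the laws of $s^\top Ps$ and $s^\top P's$ are within $m\sigma$ in total variation.

**The instance.** Let $S$ be the shift with $Se_j=e_{j+1}$ and $Se_N=0$. Define
$$G=\sum_{l\ge0}(S^l)^\top WS^l,\qquad b_j=G^{1/2}e_j,\qquad E=G^{-1/2}S^\top G^{1/2},$$
and put $b_j=0$ for $j>N$. Then
$$E^\top b_j=b_{j+1},\qquad \langle b_i,b_j\rangle=G_{ij}=\sum_{l\ge0}W_{i+l,j+l},\qquad G_{jN}=\mathbf 1\{j=N\}.$$
Since $\operatorname{tr}W=\psi(0)<c_2$, we have $\|G\|\le\mathrm{poly}(d)$. Also $I-EE^\top=G^{-1/2}WG^{-1/2}\succeq G^{-1}$, and hence $I-E^\top E\succeq I/\mathrm{poly}(d)$.

The state is $s=(\rho,y,h)\in\mathbb R\times\mathbb R^p\times\mathbb R^{N+1}$, and the policy sees $(\rho,y)$. Put $\beta=1-1/N$ and $M=32c_2\sqrt N$. For a unit vector $\theta\in\mathbb R^p$, the dynamics are
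$$\rho_{t+1}=0,\qquad y_{t+1}=\beta\theta a_t,\qquad h_{t+1}=Eh_t+b_0a_t-Mb_N\rho_t.$$
The stage cost is $\rho^2+\|y\|^2+h^\top(I-E^\top E)h+(2-\beta^2)a^2$.

Write a policy as $a=\kappa_0\rho+\langle\kappa,y\rangle$, and put $\tau=\beta\langle\theta,\kappa\rangle$. Then $a_t=\tau^ta_0$ and $1-\tau^2\ge1/N$.

**The sample cost.** Let $u_t=b_0a_t-Mb_N\rho_t$. Telescoping $\|h_{t+1}\|^2=\|Eh_t+u_t\|^2$ gives
$$\sum_th_t^\top(I-E^\top E)h_t=\|h_0\|^2+\sum_t\|u_t\|^2+2\sum_tu_t^\top E^{t+1}h_0+2\sum_{t>j}u_t^\top E^{t-j}u_j.$$
Substitute $b_0^\top E^l=b_l^\top$ and $b_N^\top E=0$, and note that $\psi(\tau)=G_{00}+2\sum_{l\ge1}G_{0l}\tau^l$. Adding the other terms of the cost, we obtain
$$s_0^\top P_Ks_0=\|s_0\|^2+M^2\rho_0^2+\alpha(\tau)a_0^2+2a_0\langle v(\tau),h_0\rangle-2M\tau^Na_0\rho_0, \tag{6}$$
where
$$\alpha(\tau)=\frac{2+\psi(\tau)}{1-\tau^2}=c_2\Big(1+\frac{\tau^d}{d^2(1-\tau^2)}\Big)\in[c_2,2c_2],\qquad v(\tau)=\sum_{t\ge0}\tau^tb_{t+1}.$$
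Taking expectations,
$$\mathcal C(K)=m+M^2+\alpha(\tau)\|K\|^2-2M\kappa_0\tau^N. \tag{7}$$
So the instance has size $\mathrm{poly}(m)$, and the class is safe.

**Good policies correlate with $\theta$.** Take $\kappa=\beta\theta$ and $\kappa_0=N^{-1/2}$. This policy lies in the class and has $\tau^N=\beta^{2N}\ge1/16$, so its cost is at most $m+M^2-2c_2$. By (7), every $1$-optimal policy therefore satisfies
$$2M|\tau|^d\ge1. \tag{8}$$

**A rollout is nearly uninformative.** Put $\tilde v=b_0+\tau v=\sum_j\tau^jb_j$. Then $\|\tilde v\|^2-\|v\|^2=\chi(\tau)$ and
$$\psi(\tau)=2\langle b_0,\tilde v\rangle-\|b_0\|^2=\|\tilde v\|^2-\tau^2\|v\|^2.$$
Hence $\|v(\tau)\|^2=(\psi(\tau)-\chi(\tau))/(1-\tau^2)$. By Lemma 3 and the bound $|W_{ij}|\le c_2$, this differs from $\|v(0)\|^2=c_2-c_1\ge1$ by at most $\mathrm{poly}(d)|\tau|^d$.

Let $P_K^0$ be the matrix obtained by putting $\tau=0$ in (6). It does not depend on $\theta$. It equals $P_K$ on any instance with $\theta\perp\kappa$, so $P_K^0\succeq Q\succeq I/\mathrm{poly}(d)$.

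Rotate the $h$ coordinates so as to align $v(\tau)$ with $v(0)$. This preserves $\mathcal D_0$, and by (6) it brings $P_K$ within $\mathrm{poly}(d)|\tau|^d$ of $P_K^0$. Lemma 4 now gives
$$\mathrm{TV}\big(s_0^\top P_Ks_0,\ s_0^\top P_K^0s_0\big)\le\mathrm{poly}(m)\,|\tau|^d. \tag{9}$$

**Conclusion.** Draw $\theta$ uniformly from the sphere. For any fixed policy,
$$\mathbb E|\tau|^d\le\mathbb E\,\theta_1^d=\prod_{j=0}^{d/2-1}\frac{2j+1}{p+2j}\le m\binom{(p+d)/2}{d/2}^{-1}=:\mu.$$
Run the method against the reference oracle that returns $s_0^\top P_K^0s_0$. Its queries and output are then independent of $\theta$. By Markov's inequality, the output satisfies (8) with probability at most $2M\mu$.

Couple this run to the true run one query at a time. By (9), the runs differ with probability at most $T\,\mathrm{poly}(m)\,\mu$. Hence $3/4\le(2M+T\,\mathrm{poly}(m))\mu$, which proves (a).

For (b), the function (7) and its gradient are within $\mathrm{poly}(d)|\tau|^{d-1}$ of the function $m+M^2+c_2\|K\|^2$ and its gradient. Let the oracle report the latter whenever its tolerance permits. Since $|\tau|^{2d-2}\le|\tau|^d$, a query chosen independently of $\theta$ prevents this with probability at most $\mathrm{poly}(d)\mu/\nu^2$. The same coupling completes the proof. ∎

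**Remark 1.** Condition (2) cannot be dropped from a guarantee that tolerates exponentially small errors in the returned costs. If $s_0$ is uniform on the vectors $\pm\sqrt m\,e_i$, the term $a_0\langle v,h_0\rangle$ in (6) vanishes. Every sample cost is then within $\mathrm{poly}(m)|\tau|^d$ of its reference value, and the argument for (b) applies to two-point queries with errors of size $\nu$.

**Remark 2.** At a fixed discount, Corollary 1(b) cannot be extended to all of $\mathcal K$. For $\theta\in\{\pm1\}^p$, take $Q=I$, $R=1$, $\gamma=1$, a Gaussian initial state, and
$$\rho_{t+1}=0,\qquad y_{t+1}=(\theta,-p)\,a_t,\qquad h_{t+1}=(p+2)^3\rho_t-a_t.$$
Let the class consist of $a=0$ and the policies $a=\rho+\langle(\sigma,1),y\rangle$ for $\sigma\in\{\pm1\}^p$. The zero policy reveals nothing about $\theta$, and the policy $\sigma=\theta$ improves on it by more than one. Every other policy has $|a_{t+1}|\ge2|a_t|$ and almost surely returns $+\infty$. So $\Omega(2^p)$ queries are needed.

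### 4.4 Proof of Theorem 3

**The instance.** The state consists of:

- layers $x^0,\dots,x^D\in\mathbb R^{D+1}$;
- scalars $\rho^1,\dots,\rho^D$ and $o$;
- blocks $u^{j,\pm}\in\mathbb R^{10}$ for $j=1,\dots,D$.

Let $S$ now denote the cyclic shift of $\mathbb R^{D+1}$, and put $\omega=8\epsilon$. For $\theta\in\{\pm1\}^D$, one step of the dynamics, before any additive noise, is
$$x^j\leftarrow\tfrac12(I+S)x^{j-1}+\tfrac{\theta_j}2(I-S)a^j,\qquad \rho^1\leftarrow\langle e_0,x^0\rangle,\qquad \rho^j\leftarrow\rho^{j-1},\qquad o\leftarrow\rho^D-\omega\langle e_0,x^D\rangle.$$
The blocks $x^0$ and $u^{j,\pm}$ are sent to zero. We take $Q=I$ and $R=I$.

The policy indexed by $\kappa\in\{\pm1\}^D$ plays $a^j=\kappa_jx^{j-1}$. It also plays actions $\tilde a^j=u^{j,\kappa_j}$, which enter only the cost. In closed loop, layer $j$ applies $I$ if $\kappa_j=\theta_j$, and $S$ otherwise. The product of these maps is $S^\ell$, where $\ell$ is the Hamming distance from $\kappa$ to $\theta$. It fixes $e_0$ only if $\kappa=\theta$.

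Under random initialization, the sample cost is
$$Z^0+\sum_j\big(2\|u_0^{j,\kappa_j}\|^2+\|u_0^{j,-\kappa_j}\|^2\big)-2\omega Z^1_\kappa+\omega^2Z^2_\kappa, \tag{10}$$
where
$$Z^1_\kappa=\sum_{t=0}^D\gamma^{t+1}\rho_t^D\langle e_0,x_t^D\rangle,\qquad Z^2_\kappa=\sum_{t=0}^D\gamma^{t+1}\langle e_0,x_t^D\rangle^2.$$
Here $Z^0$ is a weighted sum of squares of the initial coordinates outside the blocks $u^{j,\pm}$, with weights that do not depend on $\kappa$ or $\theta$.

For $t\le D$, each $\rho_t^D$ and each $\langle e_0,x_t^D\rangle$ is a coordinate of the initial state. These two lists of coordinates are disjoint unless $\kappa=\theta$, in which case they share the entry at $t=D$. So the policy $\theta$ beats every other policy by $2\omega\gamma^{D+1}\ge2\epsilon$. Under noisy dynamics this gap is multiplied by $\gamma/(1-\gamma)\ge1$. A successful method must therefore output $\theta$, which we draw uniformly.

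**Part (a).** Let $\kappa\ne\theta$. Shift the coordinates of each layer so that every map between layers becomes the identity. The state $o$ then reads a coordinate of the last layer other than $e_0$. Exchange that coordinate with $e_1$ in every layer, and exchange $u^{j,+}$ with $u^{j,-}$ whenever $\kappa_j=-1$.

After this permutation, neither the closed-loop matrix nor the stage cost depends on $(\kappa,\theta)$. The noise is invariant under permutations. So in either model, all policies $\kappa\ne\theta$ produce the same law for the sequence of stage costs. A method making $T$ queries thus succeeds with probability at most $(T+1)2^{-D}$.

**Part (b).** Write $\mathsf h(g,g')=\|\sqrt g-\sqrt{g'}\|_{L^2}$ for the Hellinger distance, and $g_u$ for the translate of $g$ by $u$. The following lemma is proved in Appendix B.

**Lemma 5.** Let $g$ be the density of $(2X+X',X+2X')$, where $X,X'$ are independent $\chi^2_{10}$ variables. For all $u,v\in\mathbb R^2$,
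$$\mathsf h\big(\tfrac12(g_{v+u}+g_{v-u}),\ g\big)\le C(\|u\|^2+\|v\|).$$

We compare with the reference system in which $\omega=0$. By (10), its answers do not depend on $\theta$.

Consider a query $(\kappa,\kappa')$ with $\kappa,\kappa',\theta$ distinct, and choose $j$ with $\kappa_j\ne\kappa_j'$. The $j$th summand in (10) adds an independent vector with density $g$ to the pair of costs. Negating the initial coordinates $\rho_0^D,\dots,\rho_D^D$ negates $Z^1=(Z^1_\kappa,Z^1_{\kappa'})$. It leaves $Z^2=(Z^2_\kappa,Z^2_{\kappa'})$ and all other terms unchanged.

Condition on everything except this overall sign and the $j$th summand. By Lemma 5 and the joint convexity of $\mathsf h^2$, the squared distance between the true and reference answers is at most
$$C\omega^4\,\mathbb E\big[\|Z^1\|^4+\|Z^2\|^2\big]\le CD^4\epsilon^4.$$
By data processing, the same bound holds when $\kappa=\kappa'\ne\theta$.

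Let $\mathcal E$ be the event that $\theta$ is queried or output. Its probability does not change if queries containing $\theta$ are answered by the reference system. After this modification, the bound above holds for every query. Induction on the Hellinger affinity $1-\mathsf h^2/2$ then bounds the squared distance between the two transcripts by $CTD^4\epsilon^4$.

In the reference system, $\mathbb P(\mathcal E)\le(2T+1)2^{-D}$. Since total variation is at most $\mathsf h$,
$$3/4\le(2T+1)2^{-D}+CD^2\epsilon^2\sqrt T,$$
which gives the claim. ∎

## 5 Discussion

For unstructured LQR, the choice between one-point and two-point feedback affects the rate of convergence. For general policy classes, it decides whether polynomially many rollouts suffice at all. Paired costs reveal enough about value functions to evaluate every policy in a safe class, although no state is ever observed. With unpaired costs, grid search can be essentially the best available method.

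Several questions remain. Our polynomial in $\Lambda$ has high degree, and we have not tried to optimize it. The rate $\epsilon^{-4}$ is sharp over all classes, but a particular class may admit a better one. Our results do not address the optimal rates for unstructured LQR. Finally, Theorem 1 needs only a difference property and a small approximate rank. It would be useful to know which nonlinear systems and policy classes have both.

## Appendix A: Properties of the linear quadratic cost

For a point $x=(K,\gamma')$, write $L=A-BK$ and
$$\mathcal B_x(P)=Q+K^\top RK+\gamma'L^\top PL,\qquad \Sigma_x=\sum_t\gamma'^{\,t}L^t(L^t)^\top.$$
When the cost is finite, $P_x=\mathcal B_x(P_x)$ and $\operatorname{tr}\Sigma_x\le\Lambda\operatorname{tr}P_x$. In both models, $\operatorname{tr}P_x$ and $\mathcal C(x)$ agree up to a factor of at most $\Lambda$.

**Proof of Lemma 1.** Let $x'=(K',\gamma'')$ and $L'=A-BK'$. Since $\|P_x\|\le2\Lambda^2$ and $Q\succeq I/\Lambda$, we have $\mathcal B_{x'}(P_x)\preceq P_x+\sigma Q$ with $\sigma=\mathrm{poly}(\Lambda)\|x-x'\|$. Therefore
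$$(1-\sigma)(Q+K'^\top RK')+\gamma''L'^\top P_xL'\preceq P_x.$$
For $\sigma<1$, iterating gives $(1-\sigma)P_{x'}\preceq P_x$. Choose $\zeta$ so that $\sigma\le\epsilon/(12\Lambda)$. ∎

**Proof of Lemma 2.** Start from
$$P_x-P_{x'}=\gamma'L^\top(P_x-P_{x'})L+\mathcal B_x(P_{x'})-\mathcal B_{x'}(P_{x'}).$$
Iterating and taking traces gives
$$\operatorname{tr}P_x-\operatorname{tr}P_{x'}=\operatorname{tr}\Big(\Sigma_x\big[\mathcal B_x(P_{x'})-\mathcal B_{x'}(P_{x'})\big]\Big). \tag{11}$$

Let $\varphi(x)$ list the monomials of degree at most two in $K$ and at most one in $\gamma'$. Divide it by $\mathrm{poly}(\Lambda)$ so that $\|\varphi\|\le1$. Then
$$\mathcal B_x(P)=\sum_l\varphi_l(x)\big(E_l+\mathcal L_l(P)\big)$$
for fixed matrices $E_l$ and linear maps $\mathcal L_l$, all of norm at most $\mathrm{poly}(\Lambda)$. By (11) and the Riesz representation theorem, the difference property follows once $P_{x'}$ is the image of $F_{x'}$ under a fixed linear map of norm at most $\mathrm{poly}(\Lambda)$.

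*Random initialization.* Here $F_x=s_0^\top P_xs_0$. Project orthogonally onto the quadratic forms in $s_0$, and read off the matrix. By (2), this map has norm at most $\Lambda$. The rank is at most $m^2$ at every scale, and $\|F_x\|_{L^4}\le3\Lambda^3$.

*Noisy dynamics.* Expanding $s_t=\sum_{i<t}L^{t-1-i}z_i$ gives
$$F_K=F_K^{(0)}+2\sum_{l\ge1}F_K^{(l)},\qquad F_K^{(l)}=\sum_{i\ge0}\gamma^{i+l+1}z_{i+l}^\top P_KL^lz_i.$$
It follows that $z_0^\top P_Kz_0=\gamma^{-1}\mathbb E[F_K\mid z_0]-\mathbb EF_K$. So by (2), $P_K$ is again a linear image of $F_K$ with the required norm bound.

For each $l$, the variable $F_K^{(l)}$ lies in a space of dimension at most $m^2$ that does not depend on $K$. Since $\gamma^l\|L^l\|^2\le\operatorname{tr}\Sigma_K$, we have $\|F_K^{(l)}\|_{L^4}\le\mathrm{poly}(\Lambda)\gamma^{l/2}$. Summing over $l$ bounds the fourth moment. Truncating at $l=\mathrm{poly}(\Lambda)\log(2/\nu)$ bounds the rank at scale $\nu$. ∎

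## Appendix B: Auxiliary lemmas for the lower bounds

**Proof of Lemma 3.** We take $W=(I_d+gg^\top)\oplus(I_{d+1}+ff^\top)\oplus(1)$, and identify the vectors $g,f$ with polynomials. The first block fixes the low-order terms of $\chi$, and the second block then fixes $\psi$.

On the disc $|z|\le1-1/d$ we have $|1-z^2|\ge1/d$. So the function
$$c_1(1-z^2)-2-\frac1{1-z^2}$$
has no zeros there, has modulus at most $9d^2$, and is positive at zero. Let $g$ consist of the first $d$ Taylor coefficients of its square root, which are real. Parseval's identity on the circle of radius $1-1/d$ gives $\|g\|^2\le9e^2d^2\le67d^2$.

The later blocks contribute to $\chi$ only in degrees at least $2d$. Hence, modulo $\tau^d$,
$$\chi(\tau)\equiv\frac1{1-\tau^2}+g(\tau)^2\equiv c_1(1-\tau^2)-2.$$

The real polynomial $\psi$ is determined by
$$\operatorname{Re}\psi(e^{i\phi})=2d+2+|g(e^{i\phi})|^2+|f(e^{i\phi})|^2.$$
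The second identity in the lemma is therefore equivalent to
$$|f(e^{i\phi})|^2=c_2\Big(2\sin^2\phi+\frac{\cos d\ph\,\!i}{d^2}\Big)-2d-4-|g(e^{i\phi})|^2,$$
where the cosine is evaluated at $d\phi$.

The bracket has period $\pi$, and we claim that it is at least $1/(2d^2)$. Indeed, $\cos(d\phi)\ge1/2$ when $|\phi|\le1/d$, while $\sin^2\phi\ge3/(4d^2)$ when $1/d\le|\phi|\le\pi/2$. So the right side is at least $70d^3-2d-4-67d^3>0$.

The Fejér–Riesz theorem states that a non-negative even trigonometric polynomial of degree $d$ equals $|f(e^{i\phi})|^2$ for some real polynomial $f$ of degree at most $d$. This supplies $f$. ∎

**Proof of Lemma 4.** We may assume that $\sigma<1$. Let $g(\|s\|^2)$ be the density of $s$. The densities of $P^{1/2}s$ and $P'^{1/2}s$ at a point $x$ are both at least
$$\frac{g\big(x^\top P^{-1}x/(1-\sigma)\big)}{(1+\sigma)^{m/2}\sqrt{\det P}}.$$
This function has integral $\big(\frac{1-\sigma}{1+\sigma}\big)^{m/2}\ge(1-\sigma)^m\ge1-m\sigma$. The two quadratic forms are the squared norms of these vectors. ∎

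**Proof of Lemma 5.** The $\chi^2_{10}$ density is proportional to $x_+^4e^{-x/2}$. Hence $\sqrt g$ has square-integrable first and second derivatives, and $\nabla g^{1/4}\in L^4$. In particular $\mathsf h(g_v,g)\le C\|v\|$, so by the triangle inequality we may take $v=0$.

For $a,b\ge0$,
$$0\le\sqrt{\frac{a+b}2}-\frac{\sqrt a+\sqrt b}2\le\frac12\big(a^{1/4}-b^{1/4}\big)^2.$$
The distance in question is therefore at most
$$\Big\|\tfrac12\big(\sqrt{g_u}+\sqrt{g_{-u}}\big)-\sqrt g\Big\|_{L^2}+\tfrac12\big\|g_u^{1/4}-g_{-u}^{1/4}\big\|_{L^4}^2\le C\|u\|^2,$$
by Taylor's formula and Minkowski's inequality. ∎

## References

[1] A. Agarwal, O. Dekel, L. Xiao. Optimal algorithms for online convex optimization with multi-point bandit feedback. *COLT*, 2010.

[2] V. Blondel, J. Tsitsiklis. NP-hardness of some linear control design problems. *SIAM J. Control Optim.*, 1997.

[3] V. Dani, T. Hayes, S. Kakade. Stochastic linear optimization under bandit feedback. *COLT*, 2008.

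[4] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

[5] J. Duchi, M. Jordan, M. Wainwright, A. Wibisono. Optimal rates for zero-order convex optimization: The power of two function evaluations. *IEEE Trans. Inf. Theory*, 2015.

[6] K. Fallah, L. Toso, J. Anderson. On the gradient domination of the LQG problem. arXiv:2507.09026, 2025.

[7] I. Fatkhullin, B. Polyak. Optimizing static linear feedback: Gradient method. *SIAM J. Control Optim.*, 2021.

[8] M. Fazel, R. Ge, S. Kakade, M. Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. *ICML*, 2018.

[9] H. Feng, J. Lavaei. On the exponential number of connected components for the feasible set of optimal decentralized control problems. *ACC*, 2019.

[10] L. Furieri, Y. Zheng, M. Kamgarpour. Learning the globally optimal distributed LQ regulator. *L4DC*, 2020.

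[11] N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, R. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*, 2017.

[12] S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

[13] A. Krishnamurthy, A. Agarwal, J. Langford. PAC reinforcement learning with rich observations. *NeurIPS*, 2016.

[14] L. Li, M. Littman, T. Walsh. Knows what it knows: A framework for self-aware learning. *ICML*, 2008.

[15] Y. Li, Y. Tang, R. Zhang, N. Li. Distributed reinforcement learning for decentralized linear quadratic control: A derivative-free policy optimization approach. *IEEE Trans. Automat. Control*, 2022.

[16] D. Malik, A. Pananjady, K. Bhatia, K. Khamaru, P. Bartlett, M. Wainwright. Derivative-free methods for policy optimization: Guarantees for linear quadratic systems. *JMLR*, 2020. arXiv:1812.08305.

[17] H. Mohammadi, M. Soltanolkotabi, M. Jovanović. On the linear convergence of random search for discrete-time LQR. *IEEE Control Syst. Lett.*, 2021.

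[18] A. Neshaei Moghaddam, A. Olshevsky, B. Gharesifard. Sample complexity of the linear quadratic regulator: A reinforcement learning lens. arXiv:2404.10851, 2024.

[19] A. Ng, M. Jordan. PEGASUS: A policy search method for large MDPs and POMDPs. *UAI*, 2000.

[20] J. Perdomo, J. Umenberger, M. Simchowitz. Stabilizing dynamical systems via policy gradient methods. *NeurIPS*, 2021.

[21] D. Pradovera. Interpolatory rational model order reduction of parametric problems lacking uniform inf-sup stability. *SIAM J. Numer. Anal.*, 2020.

[22] O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*, 2013.

[23] W. Sun, N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford. Model-based RL in contextual decision processes: PAC bounds and exponential improvements over model-free approaches. *COLT*, 2019.

[24] S. Tu, B. Recht. The gap between model-based and model-free methods on the linear quadratic regulator: An asymptotic viewpoint. *COLT*, 2019.

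[25] A. Zhang, M. Chi, X. Wang, L. Ye. Model-free output feedback stabilization via policy gradient methods. arXiv:2601.19284, 2026.
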